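# A SEMISMOOTH NEWTON METHOD WITHOUT GRADIENT STEPS OR SMOOTHING FOR $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The semismooth Newton method of Li and Wang, like its predecessors, relies on gradient steps for global convergence. We show that for continuously differentiable $P_0$-functions neither gradient steps nor smoothing are needed. The damped Newton method is applied to a slack reformulation, with the slack started at a negative value. Every Newton matrix is then nonsingular, every accumulation point is a solution, and convergence to an R-regular solution is superlinear. The iterates are bounded under the condition of Li and Wang and, with one optional term, whenever the solution set is nonempty and bounded. For bounded iterates and a locally Lipschitz Jacobian, a variant of the Armijo rule gives a global polynomial rate with no regularity assumption. For solvable monotone linear problems, such as frictionless contact, this rule gives a bound that involves the data only through the initial residual and the size of a solution.*

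**Keywords:** Complementarity problem, Semismooth Newton method, $P_0$-function, Global convergence rate

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\geqslant0,\quad F(x)\geqslant0,\quad \langle x,F(x)\rangle=0. \tag{1}$$

We write $S$ for its solution set and refer to [2] for theory and applications.

A standard approach turns (1) into equations by means of an NCP-function. Li and Wang [1] use

$$\phi(a,b)=\phi_0(a,b)+\tau_2a_+b_+,\qquad \phi_0(a,b)=a+b-\sqrt{a^2+b^2+(\tau_1-2)ab}, \tag{2}$$

with $\tau_1\in(0,4)$ and $\tau_2>0$. This combines the Kanzow–Kleinmichel extension [4] of the Fischer–Burmeister (FB) function [3] with the penalty of [5]. Put $\Phi_i(x)=\phi(x_i,F_i(x))$ and $\Psi=\frac12\|\Phi\|^2$. Following [6], their algorithm searches along the Newton direction for $\Phi$. It switches to $-\nabla\Psi$ if that direction does not exist or fails a descent test.

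Their main result [1, Theorem 4.4] has three parts. Accumulation points are stationary for $\Psi$, and they exist under Condition 4.1 below. They solve (1) if the Jacobian there is a $P_0$-matrix. Convergence to an R-regular solution is superlinear or quadratic.

For uniform $P$-functions the Newton direction alone suffices [7]. For $P_0$-functions the Newton matrix can be singular, and damped Newton iterations can stall near singular points [8]. Besides gradient steps, the usual remedies are smoothing [9, 10] and regularization [11, 12, 13]. The regularized methods converge whenever $S$ is nonempty and bounded. The global rates known to us for Newton-type methods on nonlinear $P_0$ problems rest on a further assumption, such as uniformly bounded inverse Jacobians [14]. The recent global rates in [15] concern minimization problems.

We keep $\phi_0$ and move the penalty into a slack equation. Fix $\tau_3\geqslant0$, and for $z=(x,y)\in\mathbb R^{2n}$ let

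$$c_i(z)=-\phi_0(x_i,y_i),\qquad e_i(z)=F_i(x)+\tau_3c_i(z)x_i-y_i,$$

$$H(z)=\begin{pmatrix}\big(e_i+\tau_2[(x_i)_+(e_i)_+]^2\big)_{i=1}^n\\[2pt] -c\end{pmatrix},\qquad \Theta=\tfrac12\|H\|^2. \tag{3}$$

Then $H(z)=0$ exactly when $x\in S$ and $y=F(x)$. The basic choice is $\tau_3=0$, which involves no regularization. A positive $\tau_3$ adds a Tikhonov term weighted by the residual itself. For $P_0$-functions, Theorem 4.1 improves [1, Theorem 4.4] in three respects.

1. From every $x^0$, with any $y^0<0$, the Newton direction and the ordinary Armijo rule suffice. Merely deleting the gradient step from [1] does not work, even for a smooth monotone $F$ (Proposition 4.1).
2. Condition 4.1 is weakened. For $\tau_3=0$ and monotone $F$, the residual $\|\min(x^k,F(x^k))\|$ tends to zero whenever its infimum over $\mathbb R^n$ is zero. For $\tau_3>0$ it suffices that $S$ be nonempty and bounded.
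3. If $F'$ is locally Lipschitz and the iterates are bounded, a variant of the Armijo rule gives a global polynomial rate. No nonsingularity, error bound or strict complementarity is assumed.

To our knowledge, the first statement is new for unsmoothed FB-type systems with nonlinear $F$, and the third has no counterpart in [9–13]. The boundedness assumption on $S$ is that of [11–13]. Unlike [1], we assume the $P_0$-property everywhere. We also retain R-regularity for the superlinear rate; see [16] for its relaxation in the monotone case.

The proof rests on the concavity of $\phi_0$: a Newton step of length $t$ leaves each $c_i$ at least $1-t$ times as large as before. The closest precedent is Jiang [10], where the equation $e^\mu-1=0$ keeps an added smoothing variable $\mu$ positive along Newton steps. Here the residuals $c_i$ take over that role. For linear problems, including those with $P_0$-matrices, Newton's method on such equation reformulations was studied by Kanzow [17]. The estimates in Section 5 adapt arguments from interior-point theory [18].

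## 2. Preliminaries

Norms are Euclidean, and inequalities and minima of vectors are componentwise. A mapping is $LC^1$ if its derivative is locally Lipschitz continuous.

**Definition 2.1.** *For $x,x'\in\mathbb R^n$ let $\pi_i=(x_i-x_i')(F_i(x)-F_i(x'))$. The mapping $F$ is*

(a) *a $P_0$-function if for all $x\neq x'$ there is an $i$ with $x_i\ne x_i'$ and $\pi_i\geqslant0$;*

(b) *a $P_*$-function if there is $\lambda\geqslant1$ such that $\sum_i(-\pi_i)_+\leqslant\lambda\sum_i(\pi_i)_+$ for all $x,x'$.*

Monotone mappings are the case $\lambda=1$, and every $P_*$-function is a $P_0$-function. The Jacobians of a differentiable $P_0$-function have nonnegative principal minors [2].

**Definition 2.2.** *Let $x^*\in S$, $M=F'(x^*)$, $I=\{i\mid x_i^*>0\}$ and $L=\{i\mid x_i^*=F_i(x^*)=0\}$. The solution $x^*$ is R-regular if $M_{II}$ is nonsingular and $M_{LL}-M_{LI}M_{II}^{-1}M_{IL}$ is a $P$-matrix.*

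We need the following special case of the stability theorem of Ravindran and Gowda [19] for weakly univalent mappings.

**Lemma 2.1.** *Let $f$ and $f_k$ be continuous $P_0$-functions on $\mathbb R^n$, with $f_k\to f$ uniformly on bounded sets. If $f^{-1}(0)$ is nonempty and bounded and $f_k(x^k)\to0$, then $\operatorname{dist}(x^k,f^{-1}(0))\to0$.*

## 3. Properties of the NCP-Function and the Equation Operator

Put $\gamma=\tau_1/2-1\in(-1,1)$ and $\kappa=1-\gamma$. Then $\phi_0=a+b-\rho$, where $\rho(a,b)=(a^2+b^2+2\gamma ab)^{1/2}$ is an inner product norm. Let $(\xi,\eta)$ denote $\nabla\phi_0(a,b)$ if $(a,b)\ne(0,0)$. At the origin we use $\nabla\phi_0(-1,-1)$, that is, $\xi=\eta=1+\sqrt{\tau_1}/2$.

**Proposition 3.1.** *The function $\phi_0$ has the following properties.*

(a) *$\xi,\eta\in[0,2]$ and $\xi+\eta\geqslant2-\sqrt{\tau_1}$. Moreover,*

$$\rho\xi=\kappa b-\phi_0,\quad \rho\eta=\kappa a-\phi_0,\quad \kappa ab=(a+b)\phi_0-\tfrac12\phi_0^2,\quad \rho^2\xi\eta=\tfrac{\tau_1}{4}\phi_0^2. \tag{4}$$

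(b) *$\phi_0(a,b)=\xi a+\eta b$, and $\phi_0(a',b')\leqslant\xi a'+\eta b'$ for all $(a',b')$.*

(c) *$\phi_0\geqslant0$ on $\mathbb R^2_+$. If $\min(a,b)\leqslant0$, then $4\min(a,b)\leqslant\phi_0(a,b)\leqslant\kappa\min(a,b)$.*

(d) *The functions $\phi_0^2$ and $a\phi_0$ are $LC^1$, with zero gradient at the origin.*

**Proof:** (a) The claims are clear at the origin. Elsewhere $\xi=1-(a+\gamma b)/\rho$ and $\eta=1-(b+\gamma a)/\rho$. The bounds follow from $|a+\gamma b|\leqslant\rho$, $|b+\gamma a|\leqslant\rho$ and $|a+b|\leqslant2\rho/\sqrt{\tau_1}$. Substituting $\rho=a+b-\phi_0$ gives the first two identities, and squaring this relation gives the third. Hence

$$\rho^2\xi\eta=\kappa\big(\kappa ab-(a+b)\phi_0\big)+\phi_0^2=(1-\kappa/2)\phi_0^2=\tfrac{\tau_1}4\phi_0^2.$$

(b) The function $\phi_0$ is concave and positively homogeneous.

(c) On $\mathbb R_+^2$ we have $\rho\leqslant a+b$. Applying (b) at $(0,1)$ and $(1,0)$ gives $\phi_0\leqslant\kappa a$ and $\phi_0\leqslant\kappa b$. The lower bound follows from $\phi_0(a_+,b_+)\geqslant0$ and $\xi,\eta\leqslant2$.

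(d) Both functions are smooth off the origin and positively homogeneous of degree two. ∎

By (d), the first block of $H$ is $C^1$. Let $(\xi_i,\eta_i)$ and $\rho_i$ belong to the pair $(x_i,y_i)$, and put $D_a=\operatorname{diag}(\xi_i)$, $D_b=\operatorname{diag}(\eta_i)$. The Newton matrix $V(z)$ consists of the Jacobian of the first block of $H$, followed by the rows $(D_a\ \ D_b)$. The merit function $\Theta$ is $C^1$ with $\Theta'=H^TV$, and it is $LC^1$ if $F$ is. Note also that

$$\|c\|\leqslant\|H\|,\qquad \|e\|\leqslant\|H\|,\qquad \tau_2[(x_i)_+(e_i)_+]^2\leqslant\|H\|. \tag{5}$$

The iterates will stay in the set

$$\Omega=\{(x,y)\mid\text{for each } i,\ \min(x_i,y_i)<0\ \text{ or }\ x_i=y_i=0\}.$$

On $\Omega$ we have $c\geqslant0$, and all $\xi_i,\eta_i$ are positive by (4) and our choice at the origin.

**Proposition 3.2.** *Let $F$ be a $P_0$-function. Then $V(z)$ is nonsingular for every $z\in\Omega$. Put $\omega(z)=\min_i(\xi_i+\tau_3\eta_ic_i)$. On each bounded subset of $\Omega$ there is a constant $C$ with*

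$$\|V(z)^{-1}\|\leqslant C\omega(z)^{-n}.$$

*If $F$ is monotone, the exponent $n$ can be replaced by $1$.*

**Proof:** The function $h(a,e)=e+\tau_2(a_+e_+)^2$ has partial derivatives $h_a\geqslant0$ and $h_e\geqslant1$. The system $V(z)(u,v)=(g^1,g^2)$ is equivalent to

$$v=(F'(x)+\Lambda)u-\tilde g,\qquad (D+D_bF'(x))u=g, \tag{6}$$

where

$$\Lambda=\operatorname{diag}\Big(\tau_3c_i+\frac{h_a(x_i,e_i)}{h_e(x_i,e_i)}\Big),\qquad \tilde g_i=\frac{g_i^1}{h_e(x_i,e_i)}+\tau_3x_ig_i^2,$$

$D=D_a+D_b\Lambda$ and $g=g^2+D_b\tilde g$. The matrix $D_bF'(x)$ has nonnegative principal minors. Expanding the determinant in these minors gives

$$\det(D+D_bF'(x))\geqslant\det D\geqslant\omega^n>0.$$

On a bounded set all entries are bounded, so Cramer's rule gives the first estimate.

Now let $M=F'(x)$ be positive semidefinite, and put $w=(D+D_b)^{-1}g$. Then $\|w\|\leqslant\|g\|/(2-\sqrt{\tau_1})$ and

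$$(D_b^{-1}D+M)(u-w)=w-Mw.$$

The diagonal entries of $D_b^{-1}D$ are at least $\omega/2$. Therefore $\|u-w\|\leqslant2\|w-Mw\|/\omega$, which proves the second estimate. ∎

**Proposition 3.3.** *Let $z\in\Omega$, $V(z)d=-H(z)$ and $t\in[0,1]$. Then $z+td\in\Omega$ and*

$$c(z+td)\geqslant(1-t)c(z). \tag{7}$$

**Proof:** Write $z+td=(x^+,y^+)$. Proposition 3.1(b) and the last $n$ Newton equations give

$$\phi_0(x_i^+,y_i^+)\leqslant\xi_ix_i^++\eta_iy_i^+=-(1-t)c_i(z)\leqslant0.$$

This proves (7). Since $\xi_i,\eta_i>0$, it also shows that $(x_i^+,y_i^+)$ is zero or has a negative entry. ∎

## 4. Semismooth Newton Method

We now state the method and prove its convergence.

**Algorithm 4.1.** *(A damped Newton method)*

**Step 0:** *(Initialization) Choose $\beta\in(0,1)$ and one of the rules in Step 3. Take $\sigma\in(0,\frac12)$ for Rule A, or $\sigma\in(0,1)$ for Rule B. Choose any $x^0\in\mathbb R^n$ and any $y^0$ with $\min(x^0,y^0)<0$. Set $k=0$.*

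**Step 1:** *(Termination Check) Put $r_k=\|H(z^k)\|$. If $r_k=0$, stop.*

**Step 2:** *(Newton Direction) Solve $V(z^k)d^k=-H(z^k)$.*

**Step 3:** *(Line Search) For $l=0,1,2,\dots$, let $t_k$ be the first trial value $t$ that passes the test.*

- *Rule A: try $t=\beta^l$, and test $\Theta(z^k+td^k)\leqslant(1-2\sigma t)\Theta(z^k)$.*
- *Rule B: try $t=\beta^l/(\beta^l+r_k/r_0)$, and test $\|H(z^k+td^k)\|\leqslant(1-t)^\sigma r_k$.*

**Step 4:** *Set $z^{k+1}=z^k+t_kd^k$, increase $k$ by one and return to Step 1.*

By (6), Step 2 requires one $n\times n$ linear system. Since $\Theta'(z^k)d^k=-2\Theta(z^k)$, Rule A is the ordinary Armijo rule. Both rules give

$$r_{k+1}\leqslant(1-\sigma t_k)r_k. \tag{8}$$

Inequality (7) holds however nonlinear $F$ is. The original operator $\Phi$ has no such property, and the next result shows that this matters.

**Proposition 4.1.** *For all $\tau_1\in(0,4)$, $\tau_2>0$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$, there are a monotone $C^\infty$ mapping $F:\mathbb R^2\to\mathbb R^2$ satisfying Condition 4.1 below and a starting point with the following property. The Newton method for $\Phi$ with the Armijo rule for $\Psi$ meets only nonsingular matrices and generates a bounded sequence, but no accumulation point is a solution.*

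**Proof:** Let $t_k=\beta^{k+1}$, $s_0=-1$ and $s_{k+1}=(1-t_k)s_k$. Then $s_k\uparrow\bar s<0$, and both $s_{k+1}-s_k$ and $\bar s-s_k$ are of exact order $\beta^k$. Let $w_k$ be the sequence $1,2,1,2,\dots$. By adding affine functions multiplied by disjointly supported bumps of width proportional to $\beta^k$, we obtain a function $g$, smooth off $\bar s$, with

$$g(s_k)=w_k,\qquad g'(s_k)=\frac{w_{k+1}-w_k}{s_{k+1}-s_k},\qquad |g^{(j)}(s)|\leqslant C_j|s-\bar s|^{-j}\quad(j\geqslant0).$$

Let $\varepsilon(s)=\varepsilon_0\exp(-1/|s-\bar s|)$, with $\varepsilon(\bar s)=0$. Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $[1,2]$ and $\zeta'(s)\geqslant s^2$ for $|s|\geqslant3$. Define

$$F_1(x)=x_1,\qquad F_2(x)=\varepsilon(x_1)\big(x_2-g(x_1)\big)+\zeta(x_2).$$

This mapping is $C^\infty$ because $\varepsilon$ is flat at $\bar s$. For small $\varepsilon_0>0$,

$$(\partial_1F_2)^2\leqslant C\varepsilon_0\,\varepsilon(x_1)(1+x_2^2)\leqslant4\big(\varepsilon(x_1)+\zeta'(x_2)\big)=4\,\partial_2F_2,$$

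so $F$ is monotone. Condition 4.1 holds because $F_i\to\infty$ as $x_i\to\infty$, uniformly in the other variable.

At $x^k=(s_k,w_k)$ we have $\Phi(x^k)=((2+\sqrt{\tau_1})s_k,\,0)$. Every matrix in the C-subdifferential of $\Phi$ there has first row $(2+\sqrt{\tau_1},0)$, and its second row is a positive multiple of $(-g'(s_k),1)$. The Newton direction is thus $d^k=-s_k(1,g'(s_k))$, and $x^k+t_kd^k=x^{k+1}$. The step $t_k$ passes the Armijo test because $(1-t_k)^2\leqslant1-2\sigma t_k$.

Every earlier trial point has $x_2\geqslant1+1/\beta$ or $x_2\leqslant2-1/\beta$. Choose $\zeta(1+1/\beta)$ and $-\zeta(2-1/\beta)$ large. Then $\Phi_2\geqslant\tau_2x_2F_2$ in the first case and $\Phi_2\leqslant\kappa F_2$ in the second, so $|\Phi_2|>\|\Phi(x^0)\|$ at all these points. They are all rejected, and the method started at $x^0$ generates $\{x^k\}$. Its accumulation points have first coordinate $\bar s<0$. ∎

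The first of the following conditions is the one used in [1]. The second is weaker.

**Condition 4.1.** *If $\|x^k\|\to\infty$ while $\{x^k\}$ and $\{F(x^k)\}$ are bounded below, then $\max_i(x_i^k)_+(F_i(x^k))_+\to\infty$.*

**Condition 4.2.** *There do not exist $\delta>0$ and a sequence with $\|x^k\|\to\infty$ such that $\{x^k\}$ and $\{F(x^k)\}$ are bounded below and, for each $i$, either $\{(x_i^k,F_i(x^k))\}$ is bounded or $\min(x_i^k,F_i(x^k))\leqslant-\delta$ for all $k$.*

**Proposition 4.2.** *Condition 4.2 holds in each of the following cases:*

(a) *$F$ satisfies Condition 4.1;*

(b) *$F$ is a $P_*$-function and $\inf_x\|\min(x,F(x))\|=0$.*

**Proof:** Suppose that $\delta$ and $\{x^k\}$ violate Condition 4.2.

(a) All products $(x_i^k)_+(F_i(x^k))_+$ are bounded, contrary to Condition 4.1.

(b) Choose $\hat x$ such that all components of $\hat x$ and $F(\hat x)$ are at least $-\delta/2$. On a subsequence, each pair $(x_i^k,F_i(x^k))$ either is bounded, or has one entry tending to $+\infty$ and the other at most $-\delta$. The product $(x_i^k-\hat x_i)(F_i(x^k)-F_i(\hat x))$ is bounded in the first case and tends to $-\infty$ in the second. The second case occurs for some $i$, contradicting Definition 2.1(b). ∎

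In particular, Condition 4.2 covers every solvable monotone problem, whereas Condition 4.1 forces $S$ to be bounded.

**Lemma 4.1.** *There is $t_\sigma\in(0,\frac12]$, depending only on $\sigma$, with the following property for both rules. If $0<\bar t\leqslant t_\sigma$ and*

$$\Theta(z^k+td^k)\leqslant\big(1-(1+\sigma)t\big)\Theta(z^k)\quad\text{for all } t\in(0,\bar t\,], \tag{9}$$

*then Step 3 terminates with $t_k\geqslant\beta\bar t$.*

**Proof:** For small $t$ we have $1-(1+\sigma)t\leqslant\min\{1-2\sigma t,(1-t)^{2\sigma}\}$, so every trial value in $(0,\bar t\,]$ passes. The first trial value is at least $\frac12$. The trial values tend to zero, and each is at least $\beta$ times its predecessor. ∎

**Theorem 4.1.** *Let $F$ be a continuously differentiable $P_0$-function. Then Algorithm 4.1 is well defined with either rule. It stops at a solution, or it generates an infinite sequence with the following properties.*

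(a) *Either $H(z^k)\to0$ or $\|x^k\|\to\infty$. Every accumulation point of $\{x^k\}$ solves NCP($F$).*

(b) *Let $\tau_3=0$. Under Condition 4.2, $H(z^k)\to0$ and $\min(x^k,F(x^k))\to0$. Under Condition 4.1, $\{z^k\}$ is also bounded.*

(c) *Let $\tau_3>0$. If $S$ is nonempty and bounded, then $\{z^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$.*

(d) *If an accumulation point $x^*$ is R-regular, then $z^k\to(x^*,F(x^*))$ Q-superlinearly. The convergence is Q-quadratic if $F$ is $LC^1$.*

(e) *Suppose that Rule B is used, $F$ is $LC^1$ and $\{z^k\}$ is bounded. Put $\nu=2$ if $\tau_3=0$ and $\nu=1$ if $\tau_3>0$. Then there is a constant $C$ such that*

$$\|\Phi(x^k)\|\leqslant Ck^{-\sigma/(2\nu n)}\quad\text{for all }k\geqslant1.$$

*If $F$ is monotone, then $\|\Phi(x^k)\|\leqslant Ck^{-\sigma/(2\nu)}$.*

**Proof:** By Propositions 3.2 and 3.3, the iterates stay in $\Omega$ and Step 2 has a unique solution. Since $\Theta'(z^k)d^k=-2\Theta(z^k)<0$, inequality (9) holds for some $\bar t>0$, so Step 3 terminates. Write $c^k=c(z^k)$ and $e^k=e(z^k)$. These vectors are bounded by (5) and (8). Hence $y^k$ is bounded along every subsequence on which $x^k$ is bounded. By Proposition 3.1(c), both $\{x^k\}$ and $\{y^k\}$ are bounded below.

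(a) Suppose $r_k\not\to0$. Then (8) gives $\sum t_k<\infty$, so $\prod_{k\geqslant k_0}(1-t_k)>0$ for some $k_0$. By (7), a component $c_i^k$ that is positive for one $k\geqslant k_0$ stays bounded away from zero afterwards. Thus there is $\delta>0$ such that, for each $i$,

$$\text{either }\ x_i^k=y_i^k=0\ \text{ for all large }k,\quad\text{or }\ c_i^k\geqslant\delta\ \text{ for all large }k. \tag{10}$$

Assume that $\{x^k\}$ has a bounded subsequence. Along it, $\omega(z^k)$ is bounded away from zero by (4) and (10), so $d^k$ is bounded by Proposition 3.2. Since $\Theta'$ is uniformly continuous on bounded sets,

$$\Theta(z^k+td^k)=(1-2t)\Theta(z^k)+o(t)$$

uniformly along the subsequence. As $\Theta(z^k)$ is bounded away from zero, (9) holds there with a fixed $\bar t$. Lemma 4.1 then contradicts $t_k\to0$. Therefore $\|x^k\|\to\infty$.

Consequently, if $x^k\to\bar x$ on a subsequence, then $r_k\to0$. On that subsequence $y^k\to F(\bar x)$, so $H(\bar x,F(\bar x))=0$.

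(b) Here $F(x^k)=y^k+e^k$ is bounded below. Suppose $r_k\not\to0$, so that (10) holds and $\|x^k\|\to\infty$. Pass to a subsequence on which each pair $(x_i^k,y_i^k)$ is bounded or has an entry tending to $+\infty$. In the latter case $\min(x_i^k,y_i^k)\leqslant-\delta/4$ eventually, by (10) and Proposition 3.1(c).

If $y_i^k\to\infty$, this gives $x_i^k\leqslant-\delta/4$. If $x_i^k\to\infty$, it gives $y_i^k\leqslant-\delta/4$, while $(e_i^k)_+\to0$ by (5). Then $F_i(x^k)\leqslant-\delta/5$ eventually. So Condition 4.2 is violated. Hence $r_k\to0$, and

$$\|\min(x^k,F(x^k))\|\leqslant\|c^k\|/\kappa+\|e^k\|\to0.$$

On $\Omega$, $x_i^k>0$ implies $y_i^k<0$. Therefore $(x_i^k)_+(F_i(x^k))_+\leqslant(x_i^k)_+(e_i^k)_+$, which is bounded by (5). Under Condition 4.1 the iterates are thus bounded.

(c) Suppose again that $r_k\not\to0$. On a subsequence, $x_i^k\to\infty$ for $i$ in a nonempty set $J$, and the other components are bounded. As in [11], let $\tilde x^k$ be $x^k$ with the components in $J$ replaced by zero. The sequence $\{\tilde x^k\}$ is bounded. On a further subsequence, the $P_0$-property gives a fixed $i\in J$ with $F_i(x^k)\geqslant F_i(\tilde x^k)$. By (10),

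$$y_i^k=F_i(x^k)+\tau_3c_i^kx_i^k-e_i^k\to\infty,$$

which contradicts $z^k\in\Omega$. Hence $r_k\to0$.

Now put

$$f(x)=\min(x,F(x)),\qquad f_k(x)=\min\big(x,\,F(x)+\tau_3\operatorname{diag}(c^k)x-e^k\big).$$

These are $P_0$-functions, because $c^k\geqslant0$ and the minimum is nondecreasing in both arguments. Moreover $f_k\to f$ uniformly on bounded sets, and $f_k(x^k)=\min(x^k,y^k)\to0$. Lemma 2.1 gives the claim.

(d) We follow the usual semismooth argument [6, 20]. By (a), $z^*=(x^*,F(x^*))$ is an accumulation point of $\{z^k\}$. Consider any limit of matrices $V(z)$ as $z\to z^*$. By (6), it is nonsingular if $D_a+D_bF'(x^*)$ is. Here the limiting entries satisfy $\xi_i,\eta_i\geqslant0$ and $\xi_i+\eta_i>0$, with $\xi_i=0$ if $x_i^*>0$ and $\eta_i=0$ if $F_i(x^*)>0$.

A null vector $u$ of this matrix vanishes outside $I\cup L$ and satisfies $u_I=-M_{II}^{-1}M_{IL}u_L$. With the Schur complement $N$ of Definition 2.2, the remaining rows give $u_i(Nu_L)_i\leqslant0$ for all $i\in L$. Since $N$ is a $P$-matrix, $u=0$. Thus $V(z)^{-1}$ is bounded near $z^*$.

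Next,

$$H(z)-V(z)(z-z^*)=o(\|z-z^*\|). \tag{11}$$

Indeed, the components $\phi_0(x_i,y_i)$ with $i\in L$ have zero remainder by Proposition 3.1(b), and all other components are $C^1$ near $z^*$. If $F$ is $LC^1$, the remainder is $O(\|z-z^*\|^2)$. It follows that $r=\|H(z)\|$ is of exact order $\|z-z^*\|$. For the Newton direction $d$ and $t\in[0,1]$ we obtain

$$\|z+td-z^*\|\leqslant(1-t+\epsilon)\|z-z^*\|,\qquad \|H(z+td)\|\leqslant C(1-t+\epsilon)r, \tag{12}$$

where $\epsilon=\epsilon(z)\to0$ as $z\to z^*$, and $\epsilon=O(r)$ in the $LC^1$ case.

Near $z^*$, Rule A therefore accepts $t=1$. For Rule B, fix any $\mu\in(0,1)$ so small that $2C\mu\leqslant(\beta\mu)^\sigma$. The trial values of $1-t$ start at $r/(r_0+r)$ and increase to one by factors of at most $1/\beta$. For $z$ near $z^*$, one of them lies in $[\beta\mu,\mu]$ and passes the test by (12). So the accepted step tends to one as $z\to z^*$. In the $LC^1$ case the first trial value passes, because $O(r)\leqslant(r/(r_0+r))^\sigma$ for small $r$, and then $1-t=O(r)$.

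In all cases, (12) shows that once an iterate is close enough to $z^*$, the sequence converges to $z^*$ at the stated rate.

(e) Put $\theta_k=\prod_{j<k}(1-t_j)>0$. Inequality (7) and Rule B give

$$c^k\geqslant\theta_kc^0>0,\qquad r_k\leqslant\theta_k^\sigma r_0. \tag{13}$$

By Proposition 3.1(a),

$$\xi_i\geqslant\frac{\tau_1c_i^2}{8\rho_i^2},\qquad \xi_i+\tau_3\eta_ic_i\geqslant(2-\sqrt{\tau_1})\min(1,\tau_3c_i).$$

Hence $\omega(z^k)$ is at least a constant multiple of $\theta_k^\nu$. Proposition 3.2 yields $\|d^k\|\leqslant C\theta_k^{-m}r_k$, with $m=\nu n$ in general and $m=\nu$ for monotone $F$.

The derivative $\Theta'$ is Lipschitz on bounded sets. For $t\|d^k\|\leqslant1$ we therefore have

$$\Theta(z^k+td^k)\leqslant\big(1-2t+C't^2\theta_k^{-2m}\big)\Theta(z^k).$$

Thus (9) holds with $\bar t$ equal to a small constant times $\theta_k^{2m}$. Lemma 4.1 gives $t_k\geqslant\alpha\theta_k^{2m}$ for some $\alpha>0$, and so

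$$\theta_{k+1}^{-2m}\geqslant(1+t_k)\theta_k^{-2m}\geqslant\theta_k^{-2m}+\alpha. \tag{14}$$

By (13), $r_k\leqslant r_0(1+\alpha k)^{-\sigma/(2m)}$. Finally, $\phi(x_i^k,y_i^k)=-c_i^k$ and $\|F(x^k)-y^k\|=O(r_k)$. Since $\phi$ is locally Lipschitz, $\|\Phi(x^k)\|=O(r_k)$. ∎

## 5. Application to Frictionless Contact Problem

In the discretized contact problem of [1,  Section 5], the displacement $u$ and the contact force $x$ (the negative of the pressure used there) satisfy

$$Ku+T^Tx=f,\qquad x\geqslant0,\qquad h-Tu\geqslant0,\qquad\langle x,h-Tu\rangle=0.$$

Assume that $K$ is symmetric positive definite and that $Tu\leqslant h$ has a solution. Eliminating $u$ gives a solvable problem with $F(x)=Mx+q$, where $M=TK^{-1}T^T$ and $q=h-TK^{-1}f$. Dependent constraints may make $S$ unbounded, and then Condition 4.1 fails.

**Theorem 5.1.** *Let $F(x)=Mx+q$ be monotone, $x^*\in S$ and $y^*=F(x^*)$. Run Algorithm 4.1 with $\tau_3=0$, $x^0<0$ and $y^0=F(x^0)$. Then $y^k=F(x^k)$ and $r_k=\|\Phi(x^k)\|$. With either rule, the method stops at a solution or $r_k\to0$. With Rule B,*

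$$\|\Phi(x^k)\|\leqslant r_0\Big(1+\alpha\,\frac{c_0^2}{R^2}\,k\Big)^{-\sigma/2}, \tag{15}$$

*where $c_0=\min_i|\Phi_i(x^0)|$, $R=\|x^*+y^*\|+r_0$, and $\alpha>0$ depends only on $\tau_1,\beta,\sigma$.*

**Proof:** When $e=0$, the first block of the Newton equation says $d_y=Md_x$. So $e=0$ at all trial points. These points lie in $\Omega$, where the penalty in (2) vanishes, and hence $\Theta=\Psi$ there. Convergence follows from Proposition 4.2(b) and Theorem 4.1(b).

Now use Rule B. Fix $k$, omit it from the notation, and put $c_{\min}=\min_ic_i>0$. By (4), the vectors $X=\kappa x+c$ and $Y=\kappa y+c$ satisfy

$$X_i=\rho_i\eta_i>0,\qquad Y_i=\rho_i\xi_i>0,\qquad X_iY_i=\tau_1c_i^2/4.$$

Put $G=X^Ty^*+Y^Tx^*\geqslant0$. Since $x_i+y_i+c_i=\rho_i\geqslant0$, the third identity in (4) gives $\kappa x_iy_i\leqslant c_i^2/2$. Consequently

$$\kappa(x-x^*)^T(y-y^*)+G=\kappa x^Ty+c^T(x^*+y^*)\leqslant rR, \tag{16}$$

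and $G\leqslant rR$ by monotonicity.

The point $z+d=(x^N,y^N)$ satisfies $\xi_ix_i^N+\eta_iy_i^N=0$. Hence $(x_i^N,y_i^N)=s_i(X_i,-Y_i)$ for some numbers $s_i$. Let $Q=(\sum_ic_i^2s_i^2)^{1/2}$, so that $|s_i|\leqslant Q/c_{\min}$. Monotonicity gives

$$0\leqslant(x^N-x^*)^T(y^N-y^*)\leqslant-\frac{\tau_1}4Q^2+\frac{QG}{c_{\min}}.$$

It follows that

$$Q\leqslant\frac{4rR}{\tau_1c_{\min}},\qquad |s_i|\leqslant\frac{4R^2}{\tau_1c_{\min}^2}. \tag{17}$$

Mark the values at $z+td$ by $+$, and put

$$\ell_i=\nabla\rho(x_i,y_i)\cdot(x_i^+,y_i^+)=(1-t)\rho_i+ts_i(X_i-Y_i).$$

Then $c_i^+=(1-t)c_i+\rho_i^+-\ell_i$. Since $x_iy_i^+-y_ix_i^+=ts_i\rho_ic_i$, Lagrange's identity for the norm $\rho$ gives

$$(\rho_i^+)^2-\ell_i^2=(1-\gamma^2)t^2s_i^2c_i^2.$$

Suppose $t\leqslant\frac14$ and $t|s_i|\leqslant\frac18$ for all $i$. As $|X_i-Y_i|\leqslant2\rho_i$, we have $\ell_i\geqslant\rho_i/2$. Using $c_i\leqslant(1+2/\sqrt{\tau_1})\rho_i$, we obtain

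$$0\leqslant\rho_i^+-\ell_i\leqslant t^2s_i^2c_i^2/\rho_i\leqslant(1+2/\sqrt{\tau_1})\,t^2s_i^2c_i.$$

Squaring $c_i^+$ and summing gives $\|c^+\|^2\leqslant(1-t)^2r^2+Ct^2Q^2$, where $C$ depends only on $\tau_1$.

By (17) and $c_{\min}\leqslant R$, the two restrictions on $t$ and inequality (9) all hold up to $\bar t=\alpha_1c_{\min}^2/R^2$, for a small $\alpha_1=\alpha_1(\tau_1,\sigma)>0$. Lemma 4.1 and (13) give $t_k\geqslant\beta\alpha_1(c_0/R)^2\theta_k^2$. The recursion (14) with $m=1$ proves (15). ∎

With Rule A, the iteration of Theorem 5.1 is that of [1] with the descent test and the gradient step removed. For the contact problem, let $u^k=K^{-1}(f-T^Tx^k)$ and $u^*=K^{-1}(f-T^Tx^*)$. Estimate (16) and $G\geqslant0$ are valid for both rules, so

$$(u^k-u^*)^TK(u^k-u^*)\leqslant r_kR/\kappa\to0.$$

The displacements therefore converge even if the contact forces are not unique. Interior-point methods have better worst-case bounds for monotone linear problems [18]. The point of (15) is that it holds for the unmodified semismooth Newton direction.

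## 6. Conclusions

For continuously differentiable $P_0$-functions, a slack variable with a negative initial value can replace both the gradient step and smoothing. The resulting damped Newton method keeps the global and local guarantees of [1], with the local Q-rate measured in the pair $(x,y)$, and it needs less than Condition 4.1. With Rule B it also has a global polynomial rate whenever $F$ is $LC^1$ and the iterates are bounded. We do not claim that the exponents are optimal, and we do not know whether a global rate holds for Rule A.
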